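# Confidence Sets from the Estimated Growth Function: Nearly Optimal Radii for Lipschitz Stochastic Programs

Claude

*Autonomous unpublished manuscript*

**Summary.** We ask how small a confidence ball around the solution of a sample average problem can be if its radius is read from the growth function of that problem. We assume an i.i.d. sample of size $n$, a compact metric constraint set, and an integrand with a known random Lipschitz constant whose second moment has a known bound. We derive an explicit radius that needs no uniform concentration inequality, no convexity, and no growth condition for the true problem. It has two parameters. For constraint sets in $R^p$ with the maximum norm, the dimension enters only one of them. For this norm, Lipschitz constant one, $p\ge2$, and error probabilities that are small but not exponentially small in $n$, we prove a lower bound of the same form for every individual growth function with a unique minimizer. The parameters of the two bounds agree up to absolute constants, except for the square root of a logarithm in the dimension parameter. This factor is absent for $p\ge n$.

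**Key words:** universal confidence sets, estimated growth function, sample average approximation, lower bounds

**MSC2000:** 90C15, 90C31, 62F25, 60E15

## 1 Introduction

A universal confidence set covers the solution of an optimization problem with a prescribed probability at a finite sample size. Vogel [19] constructs such sets from a uniform concentration inequality for the objective functions and a growth function for the true problem. Since the latter is rarely known, she replaces it in [20] by the growth function $\mu_n$ of the sample problem; see also [21]. The resulting radius is at least $\mu_n^{-1}$ of the uniform approximation error. This error is controlled by covering the constraint set and deteriorates with the dimension.

In that approach $\mu_n$ serves only as a substitute for the true growth function. However, it also records by how much the sample solution has beaten its competitors at each distance, and a point that wins by luck among many competitors seldom wins by much. This suggests the following question. *Given the function $\mu_n$, how far can the sample solution be from the true one, and how much does the dimension still matter?*

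We answer it for Lipschitz integrands. With $\mu=\mu_n$, the true solution lies with high probability within the distance at which $\mu$ exceeds the level

$$\sup_{\delta:\ \mu(\delta)<b\delta}\ \min\Big\{a\delta,\ \frac{b^2\delta^2}{\mu(\delta)}\Big\}.$$

For Lipschitz constant one and error probability $e^{-\ell}$, the parameter $b$ is of order $\sqrt{\ell/n}$. In an arbitrary compact metric space $a$ is a constant. In $R^p$ with the maximum norm it can be lowered to the order $\sqrt{(p+\ell)/n}$, up to a logarithmic factor. Conversely, for $p\ge2$ and a small error probability that is not exponentially small in $n$, no rule can do better at any growth function with a unique minimizer, apart from this factor and constants in $a$ and $b$.

Under the same conditions, observed growth $\delta^q$ with $q>1$ leads to an optimal radius of order

$$\Big(\frac{\ell}{n}\Big)^{\frac1{2(q-1)}}\Big(\frac{\min\{n,p+\ell\}}{\ell}\Big)^{\frac{(q-2)_+}{2q(q-1)}},\tag{1}$$

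up to a logarithmic factor when $q>2$. The exponent of the dimension vanishes for $q\le2$ and never exceeds $3/2-\sqrt2<0.086$. If instead the *true* objective is known to grow like $\delta^q$, the exponent is $1/(2(q-1))$.

Rates based on the true growth function and on entropy are classical [18]; recent versions are [14] and [22]. Entropy-free bounds follow from stability, under strong convexity [9], [15] or quadratic growth of the sample problems [2]. Closest to our setting is Escande [6], who treats metric spaces and assumes growth of both the true problem and the sample problems. These results, like [10], require good behavior for all samples or for most of them. We use only the sample at hand, in the spirit of [1] and [5]. For finitely many alternatives in parametric models, rank verification [8], [16] certifies a winner from its lead without a multiplicity correction. Sample splitting [17] gives confidence sets whose validity does not depend on the dimension. They are not balls around the full-sample solution, and our lower bound does not concern them. We know of no earlier determination of the radius for a general observed growth function, or of its dependence on the dimension.

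A central tool is the counting of fixed points of a random map on the discrete cube. Nguyen-Cung and Nguyen [13] introduced it for uniformly stable algorithms. We replace their second moment estimate by a maximal inequality going back to Daniels [4], which admits unbounded Lipschitz constants. The use of Lipschitz extensions for properties that hold only on an event is known from [3]. Our lower bound uses exponentially many independent competitors, as does Feldman [7].

Section 2 introduces the model and the radius, and Section 3 collects inequalities for random signs. The confidence sets are derived in Section 4 and the lower bound in Section 5. Section 6 evaluates both for growth of power type.

## 2 Growth Functions and Confidence Radii

Let $(K,d)$ be a nonempty compact metric space, and let $Z,Z_1,Z_2,\dots$ be i.i.d. random vectors on a complete probability space. We consider

$$(P_0)\quad\min_{x\in K}f_0(x),\qquad f_0(x)=g(x)+\mathrm E\varphi(x,Z),$$

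$$(P_n)\quad\min_{x\in K}f_n(x),\qquad f_n(x)=g(x)+\frac1n\sum_{i=1}^n\varphi(x,Z_i).$$

Here $g:K\to R$ is lower semicontinuous, $\varphi$ is Borel measurable, and each $\varphi(x,Z)$ is integrable. Throughout we impose the following condition.

(L) A Borel function $L\ge0$ and a number $\sigma>0$ are known such that $\mathrm EL(Z)^2\le\sigma^2$ and $|\varphi(x,z)-\varphi(y,z)|\le L(z)d(x,y)$ for all $x,y,z$.

The optimal values are denoted by $\Phi_0,\Phi_n$ and the solution sets by $\Psi_0,\Psi_n$. We fix a measurable selection $x_n\in\Psi_n$ that is a function of the sample. The *observed growth function* is

$$\mu_n(\delta)=\inf\{f_n(x)-\Phi_n:\ x\in K,\ d(x,x_n)\ge\delta\},\qquad\delta\ge0,$$

with $\inf\emptyset=\infty$. It is nondecreasing and left-continuous, and $\mu_n(0)=0$.

For such a function $\mu$ and $0<b\le a$ we define a level and a radius by

$$\tau(\mu;a,b)=\sup\Big\{\min\Big\{a\delta,\frac{b^2\delta^2}{\mu(\delta)}\Big\}:\ \delta>0,\ \mu(\delta)<b\delta\Big\},$$

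$$\beta(\mu;a,b)=\sup\{\delta\ge0:\ \mu(\delta)\le\tau(\mu;a,b)\},$$

where $\sup\emptyset=0$ and $1/0=\infty$. Both are nondecreasing in $a$ and $b$. The suprema can be restricted to rational $\delta$, so measurability causes no difficulty.

The definition has a heuristic explanation. Among $M$ equally good points at mutual distance $\delta$ with independent errors, the winner profits from an error of about $\delta\sqrt{\ln M/n}$. It leads by about $\delta/\sqrt{n\ln M}$. The product $\delta^2/n$ does not involve $M$, and this accounts for the second term in the minimum. The first term expresses that only $\ln M\lesssim\min\{p,n\}$ is relevant.

**Lemma 1.** *Let $t>0$ and $t\ge\tau(\mu;a,b)$. Then*

$$\mu(\delta)\ge\min\{b\delta,\ b^2\delta^2/t\}\qquad\text{for all }\delta>t/a.$$

*Moreover, $\mu(\delta)\le t$ implies $\delta\le t/b$.*

*Proof.* If $a\delta>t$ and $\mu(\delta)<b\delta$, the definition of $\tau$ forces $b^2\delta^2/\mu(\delta)\le t$. This is the first assertion. For $\delta>t/b\ge t/a$ it yields $\mu(\delta)\ge b\delta>t$. □

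## 3 Inequalities for Random Signs

Let $\pi$ be the uniform distribution on $\{-1,1\}^n$. For weights $w_i\ge0$ we write

$$h_w(\eta,\eta')=\sum_{i:\ \eta_i\ne\eta_i'}w_i .$$

The first inequality is a weighted version of the fixed point estimate in [13].

**Lemma 2.** *Let $u_i\ge0$ with $\sum u_i^2<1$, and let $B\subset\{-1,1\}^n$. Suppose that $c:B\to R^n$ satisfies $|c_i(\eta)-c_i(\eta')|\le u_ih_u(\eta,\eta')$ for all $i$ and all $\eta,\eta'\in B$. Then*

$$2^{-n}\sum_{\eta\in B}\exp\Big(\frac12\sum_i\eta_ic_i(\eta)-\frac18\sum_ic_i(\eta)^2\Big)\le\frac1{1-\sum_iu_i^2}.$$

*Proof.* Let $\xi_1,\dots,\xi_n$ be independent with the symmetric distribution function $F(x)=1/(1+e^{-x})$. Put $E_i^\eta=\eta_i(\xi_i+c_i(\eta))$ and $S_I=\sum_{j\in I}u_j$. Let $\Omega_\eta$ be the event that all $E_i^\eta$ are positive and that no nonempty index set $I$ satisfies

$$E_i^\eta<u_iS_I\quad\text{for all }i\in I.\tag{2}$$

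These events are disjoint. Indeed, suppose that $\Omega_\eta$ and $\Omega_{\eta'}$ both occur with $\eta\ne\eta'$, and let $I$ be the set of coordinates where they differ. For $i\in I$ we have

$$E_i^\eta<E_i^\eta+E_i^{\eta'}=\eta_i(c_i(\eta)-c_i(\eta'))\le u_iS_I,$$

which is (2).

The probability that all $E_i^\eta$ are positive equals $\prod_iF(\eta_ic_i(\eta))$. Given this event, the $E_i^\eta$ are independent. Since $\ln F$ is 1-Lipschitz, each exceeds $s\ge0$ with conditional probability at least $e^{-s}\ge1-s$. Hence we can couple them with independent uniform variables $U_i$ on $(0,1)$ such that $U_i\le E_i^\eta$.

Put $N(s)=\sum_iu_i1\{U_i<u_is\}$. If (2) holds, then $S_I>0$ and $N(S_I)\ge S_I$. For $0<s'<s$ and $u_i>0$,

$$P\{U_i<u_is'\mid U_i<u_is\}=\frac{\min\{1,u_is'\}}{\min\{1,u_is\}}\ge\frac{s'}s .$$

Thus $N(s)/s$ is a nonnegative submartingale as $s$ decreases through the finitely many positive values $S_I$. Its mean is at most $\sum u_i^2$. By Doob's inequality, the conditional probability that (2) holds for some $I$ is at most $\sum u_i^2$. Consequently

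$$1\ge\sum_{\eta\in B}P(\Omega_\eta)\ge\Big(1-\sum_iu_i^2\Big)\sum_{\eta\in B}\prod_iF(\eta_ic_i(\eta)).$$

Finally, $F(x)=e^{x/2}/(2\cosh(x/2))\ge\frac12e^{x/2-x^2/8}$. □

The next lemma states two standard facts with the constants we need.

**Lemma 3.** *Let $v>0$ and $\sum w_i^2\le nv^2$.*

*(a) If $h_w(\eta,\eta')\ge u>0$ for all $\eta\in B'$ and $\eta'\in B''$, then $\pi(B')\pi(B'')\le\exp(-u^2/(nv^2))$.*

*(b) Let $Q\subset R^p$ be a closed ball of radius $R$ in the maximum norm, and let $\Delta_i:Q\to R$ be $w_i$-Lipschitz. Put $X_\eta(x)=\sum_i\eta_i\Delta_i(x)$. For $A\ge1$ and $\kappa\ge2$ put $\rho=R/A$ and $W=\kappa^2+2p\ln(2A)$. Outside a set of $\pi$-measure at most $e^{-\kappa^2}$,*

$$|X_\eta(x)-X_\eta(y)|\le23\rho v\sqrt{nW}\qquad\text{for all }x,y\in Q\text{ with }\|x-y\|_\infty\le\rho.$$

*Proof.* (a) We may assume that both sets are nonempty. Let $m$ be the mean of the $h_w$-distance to $B'$. The bounded differences inequality [11] bounds $\pi(B')$ by $\exp(-2m^2/(nv^2))$ and $\pi(B'')$ by $\exp(-2(u-m)_+^2/(nv^2))$. Now use $m^2+(u-m)_+^2\ge u^2/2$.

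(b) Let $\rho_j=2^{-j}\rho$, and choose $\rho_j$-nets $N_j\subset Q$ with at most $(2^{j+1}A)^p$ points. A link of level $0$ is a pair in $N_0\times N_0$ at distance at most $3\rho_0$. A link of level $j\ge1$ is a pair in $N_j\times N_{j-1}$ at distance at most $3\rho_j$. There are at most $(2A)^{2p(j+1)}$ links of level $j$.

By Hoeffding's inequality, the increment of $X_\eta$ along a given link of level $j$ exceeds $3\rho_jv\sqrt{2n(j+2)W}$ in absolute value with probability at most $2e^{-(j+2)W}$. The probability that this happens for some link is at most $\sum_{j\ge0}2e^{-(j+2)\kappa^2}\le e^{-\kappa^2}$. Otherwise we approximate $x$ and $y$ along the nets and obtain, by continuity,

$$|X_\eta(x)-X_\eta(y)|\le3\rho v\sqrt{2nW}\Big(\sqrt2+2\sum_{j\ge1}2^{-j}\sqrt{j+2}\Big).$$

The series is at most $2$ by Jensen's inequality, and $3\sqrt2(\sqrt2+4)<23$. □

## 4 Approximation of the Solution Set

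Let $0<\kappa\le\sqrt n$. If $K\subset R^p$ and $d$ is induced by the maximum norm, we put

$$p_\kappa=\kappa^2+p\ln(e+p/\kappa^2).$$

For any other $K$ we put $p_\kappa=\infty$. The parameters are

$$s_n^2=\frac1n\sum_{i=1}^n(L(Z_i)+\sigma)^2,\qquad b_n=\frac{\kappa s_n}{\sqrt n},\qquad a_n=s_n\min\Big\{12,\ 1200\sqrt{\frac{p_\kappa}n}\Big\}.$$

Note that $a_n\ge b_n$. We abbreviate

$$\tau_n=\tau(\mu_n;a_n,b_n),\qquad\beta_n=\beta(\mu_n;a_n,b_n),\qquad\mathcal H(\kappa)=48e^{-\kappa^2/64}.$$

All these quantities can be computed from the sample. We have not optimized the constants.

**Theorem 1 (Level of a True Solution).** *Assume (L) and $0<\kappa\le\sqrt n$. Then every $x_0\in\Psi_0$ satisfies*

$$P\{f_n(x_0)-\Phi_n>\tau_n\}\le\mathcal H(\kappa).$$

*Proof.* We may assume $\kappa\ge8$, since otherwise $\mathcal H(\kappa)>1$. Put $V=f_n(x_0)-\Phi_n$ and $\mathcal A=\{V>\tau_n\}$. We always have $\mu_n(d(x_n,x_0))\le V$. Hence Lemma 1 gives $d(x_n,x_0)\le V/b_n$ on $\mathcal A$.

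*Step 1: Symmetrization.* Let $Z_1',\dots,Z_n'$ be an independent copy of the sample, with objective function $f_n'$. Put

$$w_i=L(Z_i)+L(Z_i'),\qquad v^2=\max\Big\{\sigma^2,\frac1n\sum_iw_i^2\Big\}.$$

Condition on a sample in $\mathcal A$. The variable $f_n'(x_0)-f_n'(x_n)$ has nonpositive mean, and its variance is at most $\sigma^2V^2/(nb_n^2)\le V^2/\kappa^2$. It therefore exceeds $V/4$ with probability at most $16/\kappa^2\le1/4$. The mean of $\frac1n\sum w_i^2$ is at most $s_n^2$, and $\sigma\le s_n$. So $v^2>2s_n^2$ has probability at most $1/2$. It follows that $P(\mathcal A)\le4P(\mathcal A^*)$, where

$$\mathcal A^*=\mathcal A\cap\{f_n'(x_0)-f_n'(x_n)\le V/4\}\cap\{v^2\le2s_n^2\}.$$

Now fix the pairs $(Z_i,Z_i')$. For a sign vector $\eta$, exchange $Z_i$ and $Z_i'$ whenever $\eta_i=-1$. Let $f_\eta,x_\eta,\mu_\eta,V_\eta$ be the quantities belonging to the resulting first sample. The exchanges preserve the joint distribution and leave $w_i$ and $v$ unchanged. Let $B$ be the set of $\eta$ for which $\mathcal A^*$ occurs. It suffices to prove

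$$\pi(B)\le12e^{-\kappa^2/64}.\tag{3}$$

Let $a,b$ be obtained from $a_n,b_n$ by replacing $s_n$ with $v/\sqrt2$. Then

$$nb^2/v^2=\kappa^2/2,$$

and by monotonicity $V_\eta>\tau(\mu_\eta;a,b)$ for $\eta\in B$. The functions

$$\Delta_i(x)=\varphi(x_0,Z_i)-\varphi(x,Z_i)-\varphi(x_0,Z_i')+\varphi(x,Z_i')$$

are $w_i$-Lipschitz and vanish at $x_0$. With $X_\eta=\sum_i\eta_i\Delta_i$, the definition of $\mathcal A^*$ and Lemma 1 give

$$X_\eta(x_\eta)\ge\tfrac34nV_\eta,\qquad d(x_\eta,x_0)\le V_\eta/b\qquad(\eta\in B).\tag{4}$$

Furthermore, $f_\eta-f_{\eta'}$ is Lipschitz with constant $h_w(\eta,\eta')/n$.

*Step 2: Reduction to one level.* For $\eta,\eta'\in B$ we have $V_{\eta'}\ge f_{\eta'}(x_0)-f_{\eta'}(x_\eta)$. Together with (4) this gives

$$V_\eta-V_{\eta'}\le\frac{h_w(\eta,\eta')}{nb}V_\eta .$$

Thus $V_\eta\ge2V_{\eta'}$ implies $h_w(\eta,\eta')\ge nb/2$.

If $\pi(B)\le3e^{-\kappa^2/16}$, then (3) holds. Otherwise let $t/2>0$ be a median of $V_\eta$ under the uniform distribution on $B$. Lemma 3(a) yields

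$$\tfrac12\pi(B)\,\pi\{\eta\in B:V_\eta\ge t\}\le e^{-\kappa^2/8},$$

so that $\pi\{\eta\in B:V_\eta\ge t\}\le\pi(B)/4$. Hence

$$B_0=\{\eta\in B:\ t/2\le V_\eta<t\}$$

satisfies $\pi(B_0)\ge\pi(B)/4$. It remains to show $\pi(B_0)\le3e^{-\kappa^2/64}$.

*Step 3: A stable substitute for the solution.* Put $R=t/b$ and $\rho=t/a$. Let $\eta,\eta'\in B_0$ and $\delta=d(x_\eta,x_{\eta'})$. By (4), $\delta\le2R$. If $\delta>\rho$, we apply Lemma 1 with the level $t$ to both problems and add the results:

$$\frac{b\delta^2}R\le2b\delta\min\Big\{1,\frac\delta R\Big\}\le(f_\eta-f_{\eta'})(x_{\eta'})-(f_\eta-f_{\eta'})(x_\eta)\le\frac{h_w(\eta,\eta')}n\,\delta .$$

In either case,

$$d(x_\eta,x_{\eta'})\le\rho+\frac R{nb}h_w(\eta,\eta').\tag{5}$$

We regard $x_0$ and the $x_\eta$, $\eta\in B_0$, as points of a finite-dimensional space with the maximum norm. If $p_\kappa<\infty$, this space is $R^p$. Otherwise we embed this finite set isometrically, mapping each point to the vector of its distances to all points of the set. By McShane's theorem [12], $\Delta_i$ extends from the finite set to a $w_i$-Lipschitz function on the whole space. From now on $\Delta_i$ and $X_\eta$ refer to these extensions.

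For $\eta\in B_0$ define $y_\eta$ coordinatewise by

$$y_\eta^{(k)}=\min_{\eta'\in B_0}\Big(x_{\eta'}^{(k)}+\frac R{nb}h_w(\eta,\eta')\Big).$$

By (5), $x_\eta^{(k)}-\rho\le y_\eta^{(k)}\le x_\eta^{(k)}$. Also $y_\eta^{(k)}\ge\min_{\eta'}x_{\eta'}^{(k)}\ge x_0^{(k)}-R$. Therefore

$$\|y_\eta-x_\eta\|_\infty\le\rho,\qquad\|y_\eta-x_0\|_\infty\le R,\qquad\|y_\eta-y_{\eta'}\|_\infty\le\frac R{nb}h_w(\eta,\eta').\tag{6}$$

We split $B_0$ by means of

$$B_1=\{\eta\in B_0:\ X_\eta(x_\eta)-X_\eta(y_\eta)\le nt/8\}.$$

*Step 4: The set $B_1$.* By (4), $X_\eta(y_\eta)\ge nt/4$ on $B_1$. Put

$$c_i(\eta)=\frac b{2v^2R}\Delta_i(y_\eta),\qquad u_i=\frac{w_i}{v\sqrt{2n}} .$$

By (6), the hypothesis of Lemma 2 holds with $\sum u_i^2\le1/2$. For $\eta\in B_1$,

$$\frac12\sum_i\eta_ic_i(\eta)\ge\frac{nb^2}{16v^2}=\frac{\kappa^2}{32},\qquad\frac18\sum_ic_i(\eta)^2\le\frac{nb^2}{32v^2}=\frac{\kappa^2}{64}.$$

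Lemma 2 gives $\pi(B_1)\le2e^{-\kappa^2/64}$.

*Step 5: The set $B_0\setminus B_1$.* Suppose first that the minimum defining $a_n$ equals $12$. Then $a\ge8v$, and

$$X_\eta(x_\eta)-X_\eta(y_\eta)\le\rho\sum_iw_i\le ntv/a\le nt/8 .$$

So $B_0\setminus B_1$ is empty.

Otherwise we are in $R^p$. With $r=p/\kappa^2$ and $m=1+r\ln(e+r)$ we have $A:=R/\rho=1200\sqrt m$. Since $m\le(e+r)^2$, the number $W$ of Lemma 3(b) satisfies

$$W/\kappa^2=1+2r\ln2400+r\ln m\le18m .$$

As $128\cdot23^2\cdot18<1200^2$, we obtain

$$23\rho v\sqrt{nW}\le\frac{\rho A\kappa v\sqrt n}{8\sqrt2}=\frac{nt}8 .$$

We apply Lemma 3(b) to the ball of radius $R$ around $x_0$, which is fixed once the pairs are fixed. By (4) and (6) this yields $\pi(B_0\setminus B_1)\le e^{-\kappa^2}$.

In both cases $\pi(B_0)\le3e^{-\kappa^2/64}$, and (3) follows. □

The radius $\beta_n$ gives an inner and an outer approximation at the same time, and $\Psi_0$ need not be single-valued. We write $\bar U_\beta X=\{x\in K:d(x,X)\le\beta\}$.

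**Theorem 2 (Confidence Sets).** *Assume (L) and $0<\kappa\le\sqrt n$.*

*(a) For every $x_0\in\Psi_0$ we have $P\{d(x_n,x_0)>\beta_n\}\le\mathcal H(\kappa)$.*

*(b) With probability at least $1-2\mathcal H(\kappa)$, both $\Psi_0\subset\bar U_{3\beta_n}\{x_n\}$ and $\Psi_n\subset\bar U_{2\beta_n}\Psi_0$ hold.*

*(c) If $\Psi_0$ is single-valued and $\kappa$ is fixed, then $\beta_n\to0$ almost surely.*

*Proof.* (a) If $f_n(x_0)-\Phi_n\le\tau_n$, then $\mu_n(d(x_n,x_0))\le\tau_n$. Apply Theorem 1.

(b) Apply (a) to two points of the compact set $\Psi_0$ that realize its diameter. If both are within $\beta_n$ of $x_n$, the diameter is at most $2\beta_n$, and the first inclusion follows. For the second, note that $\Psi_n\subset\bar U_{\beta_n}\{x_n\}$ always holds.

(c) By (L) and compactness, $f_n-f_0\to0$ uniformly, almost surely. Hence $x_n$ converges to the true solution, and $\liminf_n\mu_n(\delta)>0$ for each $\delta>0$. Moreover, $s_n$ is bounded and $b_n\to0$. For large $n$, therefore, $\mu_n(\delta')<b_n\delta'$ implies $\delta'<\delta$, so that $\tau_n\le12s_n\delta$. Thus $\tau_n\to0$, and consequently $\beta_n\to0$. □

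## 5 Lower Bounds for the Radius

Let $\mathcal P_p$ be the class of problems with $K\subset R^p$, the maximum norm, $L\equiv\sigma=1$, and a unique true solution $x_0$.

Let $\mathcal M$ be the class of nondecreasing functions $\mu$ with $\mu(0)=0$ that, for some $0<D<\infty$, are positive, finite and left-continuous on $(0,D]$ and infinite beyond $D$. If $K$ has more than one point and the sample solution is unique, then $\mu_n\in\mathcal M$.

**Theorem 3 (Attainment of the Radius).** *Let $p\ge2$, $3\le\kappa\le\sqrt n$, and*

$$b=\frac\kappa{16\sqrt n},\qquad a=\frac1{16}\min\Big\{1,\sqrt{\frac{\kappa^2+p/2}n}\Big\}.$$

*For every $\mu\in\mathcal M$ with $\beta(\mu;a,b)>0$ there is a problem in $\mathcal P_p$ such that*

$$P\{\mu_n=\mu,\ \ d(x_n,x_0)=\beta(\mu;a,b)\}\ge\frac1{64}e^{-\kappa^2}.$$

*Proof.* Write $\tau=\tau(\mu;a,b)$ and $\beta=\beta(\mu;a,b)$. Then $\beta\le D$, and left-continuity gives $0<\mu(\beta)\le\tau$. Choose $\delta_1$ with $\mu(\delta_1)<b\delta_1$ and

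$$t:=\min\{a\delta_1,\ b^2\delta_1^2/\mu(\delta_1)\}>\tau/2 .$$

Since $\mu(\delta_1)<b\delta_1\le t\le\tau$, we have $\delta_1\le\beta$. Put $u_0=4t/\delta_1$ and $\gamma=2b^2\delta_1/t$. Then

$$4b\le u_0\le4a,\qquad\gamma\le u_0/2,\qquad u_0\gamma=8b^2,\qquad\delta_1\gamma/2\ge\mu(\delta_1).\tag{7}$$

*Step 1: A winner with a prescribed lead.* Let $G(u)$ be the probability that the average of $n$ independent fair signs is at least $u$. For $\sqrt{2/n}\le u\le1/2$,

$$G(u)\ge\tfrac14e^{-4nu^2}.\tag{8}$$

Indeed, for independent signs with mean $2u$ this event has probability at least $1/2$, by Chebyshev's inequality. Their density with respect to $\pi$ has second moment $(1+4u^2)^n$. The Cauchy–Schwarz inequality gives (8).

By (7), inequality (8) applies to $2u_0$. Let $J=\lfloor u_0/\gamma\rfloor\ge u_0/(2\gamma)$. The $J$ ratios $G(u_0+(j+1)\gamma)/G(u_0+j\gamma)$, $0\le j<J$, have product at least $G(2u_0)$. Hence there is $u\in[u_0,2u_0-\gamma]$ with

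$$\frac{G(u+\gamma)}{G(u)}\ge G(2u_0)^{1/J}\ge\tfrac14e^{-32nu_0\gamma}=\tfrac14e^{-\kappa^2}.$$

Moreover,

$$2^{p-2}G(u+\gamma)\ge2^{p-4}e^{-256na^2}\ge2^{p-4}e^{-\kappa^2-p/2}\ge\tfrac1{16}e^{-\kappa^2}.$$

Put $M=\min\{2^{p-2},\lceil1/G(u)\rceil\}$. The last two displays give $MG(u+\gamma)\ge e^{-\kappa^2}/16$.

Let $Z$ be uniform on $\{-1,1\}^M$, and let $\bar Z^{(j)}$ be the sample mean of its $j$th coordinate. Let $\mathcal E$ be the event that one of these means is at least $u+\gamma$ and all others are below $u$. Since $G(u)\le1/2$ and $M-1\le1/G(u)$,

$$P(\mathcal E)=MG(u+\gamma)(1-G(u))^{M-1}\ge\tfrac1{64}e^{-\kappa^2}.$$

*Step 2: The optimization problem.* Choose distinct $e_1,\dots,e_M\in\{0,1\}^{p-2}$. In $R^{p-1}$ put $y_0=(\beta,0,\dots,0)$ and $y_j=(0,\delta_1e_j)$. The points $y_1,\dots,y_M$ have mutual distance $\delta_1$ and distance $\beta$ from $y_0$. On $K=\{y_0,\dots,y_M\}\times[0,D]$ define

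$$\varphi((y_j,r),z)=-\tfrac12\delta_1z^{(j)},\qquad g(y_j,r)=\mu(r)\qquad(j\ge1),$$

$$\varphi((y_0,r),z)=0,\qquad g(y_0,r)=\mu(r)-(2t-\tau).$$

Then $\varphi(\cdot,z)$ is 1-Lipschitz and $g$ is lower semicontinuous. As $f_0=g$ and $2t>\tau$, the unique true solution is $x_0=(y_0,0)$.

On $\mathcal E$, let $j$ be the winning index and $\hat x=(y_j,0)$. Then $f_n(\hat x)\le-\delta_1u_0/2=-2t$. Using (7) for $k\notin\{0,j\}$, we obtain

$$f_n(y_k,r)-f_n(\hat x)\ge\mu(\delta_1)+\mu(r),$$

$$f_n(y_0,r)-f_n(\hat x)\ge\tau+\mu(r)\ge\mu(\beta)+\mu(r),$$

$$f_n(y_j,r)-f_n(\hat x)=\mu(r).$$

Thus $f_n(x)-f_n(\hat x)\ge\mu(d(x,\hat x))$ for all $x\in K$, with equality on the segment $\{y_j\}\times[0,D]$. No point of $K$ is farther than $D$ from $\hat x$. Hence $x_n=\hat x$, $\mu_n=\mu$, and $d(x_n,x_0)=\beta$. □

A *radius rule* is a map $\mathcal R$ from growth functions to $[0,\infty]$. For given $n$ and $p$ we call it *$\alpha$-valid* if $P\{d(x_n,x_0)>\mathcal R(\mu_n)\}\le\alpha$ for every problem in $\mathcal P_p$.

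**Theorem 4 (Optimal Radius).** *There are absolute constants $c,C>0$ with the following property. Let $p\ge2$, $48e^{-n/64}\le\alpha\le10^{-6}$, and $\ell=\ln(1/\alpha)$. Put*

$$b=\sqrt{\frac\ell n},\qquad a=\sqrt{\frac{\min\{n,\ \ell+p\}}n},\qquad\bar a=\sqrt{\frac{\min\{n,\ \ell+p\ln(e+p/\ell)\}}n}.$$

*Then the rule $\mu\mapsto\beta(\mu;C\bar a,Cb)$ is $\alpha$-valid, and every $\alpha$-valid rule satisfies*

$$\mathcal R(\mu)\ge\beta(\mu;ca,cb)\qquad\text{for all }\mu\in\mathcal M .$$

*Proof.* In $\mathcal P_p$ we have $s_n=2$. For the first assertion use Theorem 2(a) with $\kappa^2=64\ln(48/\alpha)$. For the second use Theorem 3 with $\kappa^2=\ln(1/(65\alpha))\ge9$. A rule whose value at $\mu$ is below the radius of that theorem fails with probability at least $65\alpha/64$. Both values of $\kappa^2$ are at most $n$ and lie within constant factors of $\ell$. The assertions now follow from the monotonicity of $\beta$ in its parameters. □

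The ratio $\bar a/a$ is at most $\sqrt{\ln(e+p/\ell)}$. It is bounded for $p\le\ell$ and equals one for $p\ge n$. In particular, Theorem 4 has no logarithmic gap for arbitrary compact metric constraint sets, because Theorem 2 covers them with constant $a_n/s_n$ and they include the case $p=n$.

## 6 Growth of Power Type

Let $\mu(\delta)=\delta^q$ on $[0,1]$ and $\mu=\infty$ beyond, with $q>1$ and $b\le\min\{a,1\}$. The supremum defining $\tau$ runs over $\delta^{q-1}<b$. For $q\le2$, both $a\delta$ and $b^2\delta^{2-q}$ are nondecreasing, so $\tau=b^{q/(q-1)}$. For $q>2$, the second function decreases, and the two cross at $\delta^{q-1}=b^2/a$. Hence

$$\beta(\mu;a,b)=\min\Big\{1,\ b^{\frac1{q-1}}\Big(\frac ab\Big)^{\frac{(q-2)_+}{q(q-1)}}\Big\}.$$

Under the assumptions of Theorem 4 this proves (1), with constants depending only on $q$. For $q\le2$ the two bounds have the same order in every dimension. For $q>2$ they differ at most by the factor $\ln(e+p/\ell)$, raised to the exponent $(q-2)/(2q(q-1))$. This exponent is largest at $q=2+\sqrt2$, where it equals $3/2-\sqrt2$.

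For $q>2$ and large $p$, the supremum defining $\tau$ is attained at a distance much smaller than $\beta$. Thus the radius depends on how $\mu_n$ behaves deep inside the confidence ball. A formula that inverts $\mu_n$ at a level fixed in advance cannot use this information. With a uniform error of order $\sqrt{p/n}$, such a formula gives $(p/n)^{1/(2q)}$.

Even exact knowledge of the true growth function does not yield (1). Take $K=[-1,1]^p$ with $p\le n$, $g(x)=\|x\|_\infty^q$, and $\varphi(x,z)=\langle x,z\rangle$, where $Z$ is uniform on the $2p$ signed unit vectors. The true growth function is $\delta^q$, while

$$\|x_n-x_0\|_\infty=(\|\bar Z\|_1/q)^{1/(q-1)}.$$

A moment calculation shows that $\|\bar Z\|_1$ is of order $\sqrt{p/n}$ with probability bounded away from zero. The error is then of order $(p/n)^{1/(2(q-1))}$, which is the rate given by localized covering arguments [18]. In high dimension, a growth function observed in the sample can therefore certify a much smaller radius than the same function known for the true problem.

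### 6.1 Outlook

We have not removed the logarithm in $\bar a$. It arises only in Step 5 of the proof of Theorem 1, where a ball of radius $R$ is covered at the finer scale $\rho$.

The dimension-free radius holds in every compact metric space, but its improvement for $p<n$ is proved only for the maximum norm. Step 3 approximates the solution map coordinate by coordinate, and we do not know whether the same improvement holds in the Euclidean norm. Discontinuous integrands, which are admitted in [20], and random constraint sets are not treated here.
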